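# Recovering random low-rank tensors at the Gaussian rate from one fixed mask in any ortho-normal basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

In imaging, the device fixes the basis and the sampling mask is chosen before the object is seen. We determine the sampling rate that tensor nuclear norm minimisation needs in this setting. Take any ortho-normal basis, and any random tensor of given multi-rank whose polar factor satisfies concentration of measure. We prove that one deterministic mask, depending only on the basis and the distribution, recovers the tensor exactly with high probability. Its sampling rate exceeds the sharp threshold for Gaussian measurements by $o(1)$. There is no coherence condition and no loss of a logarithmic or constant factor. The result covers Gaussian factor models with general means and covariances, including models on which uniform sampling fails at every fixed rate below one. We also prove that the Gaussian threshold cannot be lowered in such a statement.

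## 1 INTRODUCTION

The tensor singular value decomposition (t-SVD) [2] gives an order-3 tensor a rank, called the tubal rank, and a convex surrogate for it, the tensor nuclear norm (TNN). Much of its theory concerns completion. An $n\times n\times n_3$ tensor of tubal rank $r$ and coherence $\nu$ can be completed from $O(\nu rnn_3\log^2(nn_3))$ uniformly sampled entries [3, 4]. For matrices, the optimal order $\nu rn\log n$ is now known [5, 6].

In dynamic magnetic resonance imaging (MRI), the data are coefficients in a basis. Ma, Ai, Du, Fang and Mei [1] therefore carried the theorem of Gross [7] over to t-SVD, with uniform sampling and coherence conditions. Their MRI experiments, however, use variable density masks at rates of 20–60%, and their random test tensors have rank proportional to $n$. At such ranks the bounds above exceed the total number of coefficients. This leaves open how low the rate of a well-designed mask can be.

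Adapted sampling has been studied for sparse vectors [8, 9], and MRI masks can be learned from training data [10]. For matrix entries, sampling by leverage scores removes the coherence condition [11]. Hariri [12] showed that, in the worst case over matrices with given scores, the best random mask has size of order $\min\{n^2,nr\log r\}$ for $r\ge2$, and the best deterministic mask has size of order $n^2$. These results give no threshold at proportional rank.

The natural benchmark is measurement by independent Gaussian tensors. It has a sharp threshold which does not depend on the singular vectors [4, 13, 14]. The same threshold holds for broad classes of independent random measurements [15], but a prescribed basis offers no such randomness.

We prove that *in every basis, a mask designed from the distribution alone does as well as Gaussian measurements*, provided that the distribution is concentrated (Theorem 1). The mask never sees the tensor to be recovered. We also prove that this rate is optimal (Theorem 2). For $n_3=1$, both are statements about matrices and the ordinary nuclear norm.

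Several ingredients have antecedents. We replace Gaussian variables one at a time, as in the Lindeberg method [16], but each is replaced by a decision to keep or discard a coefficient. The identity behind this step is related to volume sampling [17]. Selection by a potential function is familiar from the sparsification of a single known object [18, 19]. We also use ridge leverage scores [20] and the control of dependence by mutual information [21, 22]. The main new step, Lemma 3, passes from approximate to exact recovery. It shows that a fixed fraction of the remaining error lies on a few coefficients that can be listed in advance.

Section 2 fixes notation and Section 3 states the results. Section 4 constructs the mask, Section 5 gives examples, and Section 6 concludes. The appendices complete the proofs.

## 2 BRIEF OVERVIEW OF t-SVD

### 2.1 Notations and preliminaries

Tensors are real and have size $n_1\times n_2\times n_3$. Put $N=n_1n_2n_3$ and $n=\max(n_1,n_2)$. We assume that $n/\min(n_1,n_2)$ is at most a fixed number. Positive constants $C,c$ depend only on that number and may change from line to line.

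We identify a tensor with the block-diagonal matrix formed by its frontal slices after the *unitary* Fourier transform along the third mode. This is an isometry. One or two blocks are real and the others come in conjugate pairs. All operations below preserve this structure.

**TABLE 1** Basic notations

| Symbol | Meaning |
|---|---|
| $\lvert X\rvert$, $\lVert X\rVert$, $\lVert X\rVert_*$ | Frobenius, spectral and nuclear norms; the TNN is $\sqrt{n_3}\lVert X\rVert_*$ |
| $\{W_a\}_{a=1}^N$, $X_a$ | The ortho-normal basis and the coefficient $\langle W_a,X\rangle$ |
| $\lVert X\rVert_1$, $\mathbb B_\infty$ | $\sum_a\lvert X_a\rvert$ and the cube $\{X:\max_a\lvert X_a\rvert\le1\}$ |
| $L_\Omega$, $X_\Omega$ | The span of $\{W_a:a\in\Omega\}$ and the projection of $X$ onto it |
| $G$, $g$ | Standard Gaussian tensors, independent of everything else |

We use the following preliminaries.

1. The blocks of $G$ are standard real or complex Gaussian matrices, each with mean spectral norm at most $3\sqrt n$. Gaussian concentration gives
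$$\mathbb E\|G\|\le3\sqrt n+C\sqrt{\log n_3},\qquad \mathbb E\sum_i(\sigma_i(G)-3\sqrt n)_+^2\le Cnn_3. \tag{1}$$

2. Let $D$ be a compact convex set with support function $\psi$, let $L$ be a subspace, and let $a>0$. The minimax theorem gives
$$\max_{h\perp L}\Big(-\psi(h)-\frac a2|h|^2\Big)=\frac{\operatorname{dist}^2(D,L)}{2a}. \tag{2}$$

3. The least-norm point $h$ of a closed convex set satisfies $\langle h,Y\rangle\ge|h|^2$ for all $Y$ in the set. Let $h'$ be the least-norm point of another such set, at Hausdorff distance at most $\rho$. Then $\langle h,h'\rangle\ge|h|^2-\rho|h|$, and the same holds with $h,h'$ exchanged. Thus
$$\big||h|-|h'|\big|\le\rho,\qquad |h-h'|^2\le\rho(|h|+|h'|). \tag{3}$$

**Definition 1** (Concentration constant). A random vector $x$ has concentration constant $\sigma$ if
$$\mathbb E\,e^{t(f(x)-\mathbb Ef(x))}\le e^{\sigma^2t^2/2}$$
for every real $t$ and every 1-Lipschitz function $f$.

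It suffices that $f$ be defined on the support of $x$, since it then has a Lipschitz extension. A standard Gaussian vector has constant 1. By successive conditioning, a pair of independent vectors with constants $\sigma_1,\sigma_2$ has constant $(\sigma_1^2+\sigma_2^2)^{1/2}$.

### 2.2 Tensor singular value decomposition

The t-SVD of $M\neq0$ consists of the reduced SVDs $U_kS_kV_k^H$ of its blocks. The block ranks form the *multi-rank* $\mathbf r=(r_k)$, and their maximum is the tubal rank. The *polar factor* $E$ of $M$ has blocks $U_kV_k^H$, so $|E|^2=\sum_kr_k$. Put
$$Q_EX=(I-EE^H)X(I-E^HE),\qquad \mathcal C_E(s,t)=\{sE+Q_EZ:\|Z\|\le t\}.$$
The map $Q_E$ is the orthogonal projection onto the complement of the tangent space $T$, and $\dim T=\sum_kr_k(n_1+n_2-r_k)$.

The subdifferential of $\|\cdot\|_*$ at $M$ is $\mathcal C_E(1,1)$. Its support function
$$\varphi_E(h)=\langle E,h\rangle+\|Q_Eh\|_*$$
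is the directional derivative at $M$. In particular, $\|M+h\|_*\ge\|M\|_*+\varphi_E(h)$.

For two polar factors $E,E'$, the inequalities $|AB|\le|A|\|B\|$ and $\|AB\|_*\le|A||B|$ give
$$|(Q_E-Q_{E'})X|\le4|E-E'|\,\|X\|,\qquad \|(Q_E-Q_{E'})X\|_*\le4|E-E'|\,|X|. \tag{4}$$
Hence $\mathcal C_E(s,t)$ and $\mathcal C_{E'}(s,t)$ are at Hausdorff distance at most $(s+4t)|E-E'|$.

Finally, for $\Gamma>0$,
$$\varphi_E(h)\le\|\Gamma E+h\|_*-\Gamma|E|^2\le\varphi_E(h)+|h|^2/\Gamma. \tag{5}$$
For the upper bound, put $h_1=EE^Hh$ and $h_2=(I-EE^H)hE^HE$. Then
$$\Gamma E+h=(E+h_2/\Gamma)(\Gamma E^HE+E^Hh_1)-h_2E^Hh_1/\Gamma+Q_Eh.$$
By $\|AB\|_*\le\frac12(\Gamma|A|^2+|B|^2/\Gamma)$, the first term has nuclear norm at most $\Gamma|E|^2+\langle E,h\rangle+|h|^2/(2\Gamma)$. The second has nuclear norm at most $|h|^2/(2\Gamma)$.

## 3 THEOREM AND METHOD

Given a mask $\Omega\subset\{1,\dots,N\}$, we reconstruct $M$ by the program of [1]:
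$$\min_X\|X\|_*\quad\text{subject to}\quad\langle W_a,X\rangle=\langle W_a,M\rangle\quad(a\in\Omega). \tag{6}$$

**Definition 2** (Gaussian threshold). Let $\delta=\delta(\mathbf r)=\min_{\lambda\ge0}d(\lambda)$, where
$$d(\lambda)=\mathbb E\operatorname{dist}^2(G,\mathcal C_E(\lambda,\lambda))=\dim T+\lambda^2|E|^2+\mathbb E\sum_i(\sigma_i(Q_EG)-\lambda)_+^2. \tag{7}$$

This number depends only on the dimensions and the multi-rank. Recovery from $m$ Gaussian measurements changes from failure to success at $m=\delta_0+O(\sqrt N)$, where $\delta_0=\mathbb E\operatorname{dist}^2(G,\operatorname{cone}\mathcal C_E(1,1))$ [13]. Theorem 4.3 of [13], applied at the point $E$, gives
$$0\le\delta-\delta_0\le2\sqrt{nn_3}. \tag{8}$$
For square slices with all $r_k=\rho n$, the rate $\delta/N$ converges to the curve of [14]:
$$\min_{u\ge0}\Big\{\rho(2-\rho)+\rho u^2+\frac{1-\rho}{\pi}\int_0^2\big(x\sqrt{1-\rho}-u\big)_+^2\sqrt{4-x^2}\,dx\Big\}\le6\rho-5\rho^2.$$

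**Definition 3** (Concentrated tensor). A random tensor of fixed multi-rank is *$K$-concentrated* if its polar factor has concentration constant $K/\sqrt n$.

This condition involves neither the basis nor the singular values. Uniformly random singular vectors satisfy it with $K=O(1)$, and so do many highly coherent models (Section 5).

**Theorem 1.** *There is an absolute constant $\gamma>0$ such that the following holds for all sufficiently large $n$. Put $\varepsilon=n^{-\gamma}$ and assume $\log n_3\le1/\varepsilon$. Let $\{W_a\}$ be any ortho-normal basis, and let $M$ be any $K$-concentrated tensor of multi-rank $\mathbf r$, with $K\le1/\varepsilon$.*

*Then there is a deterministic mask $\Omega$ with*
$$\#\Omega\le\delta(\mathbf r)+C\varepsilon N$$
*such that, with probability at least $1-e^{-\sqrt n}$, every feasible $X$ in (6) satisfies*
$$\|X\|_*\ge\|M\|_*+\varepsilon^8|X-M|. \tag{9}$$
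*In particular, $M$ is then the unique minimiser.*

**Theorem 2.** *Let $\varepsilon=n^{-\gamma}$, let $n$ be sufficiently large, and assume $r_k<\min(n_1,n_2)$ for all $k$. Let $M$ have uniformly random singular vectors, as in Section 5.1. There is an ortho-normal basis in which, for every mask with $\#\Omega\le\delta(\mathbf r)-\varepsilon N$, the tensor $M$ minimises (6) with probability at most $e^{-c\varepsilon^3N}$.*

So the rate of the best mask, in the worst case over bases and concentrated distributions, is $\delta/N+o(1)$.

**Remark 1.** Some hypothesis on the distribution is necessary. A tensor with one non-zero entry at a uniformly random position has tubal rank one. In the standard basis, a mask of rate $p$ recovers it with probability at most $p$.

**Remark 2.** Training data can replace knowledge of the distribution. Draw $nN$ independent copies of $M$, and take a smallest mask that recovers all of them. By Theorem 1, its size is at most $\delta+C\varepsilon N$, except with probability $nNe^{-\sqrt n}$. By a union bound over masks, as in [10], it fails on a new copy with probability at most $1/n$, except for training sets of probability $2^Ne^{-N}$.

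The mask is built in three stages.

1. Keep or discard the coefficients one at a time. This uses $\delta+O(\varepsilon N)$ coefficients and gives approximate dual certificates.
2. Add $O(\varepsilon N)$ coefficients, so that a tensor $h$ vanishing on the mask is controlled by $Q_Eh$.
3. Repeatedly add the coefficients on which the error of the certificate has large mean square.

## 4 PROOF OF THEOREM 1

We may take $K=1/\varepsilon$. The constant $\gamma$ is chosen so small that each of the finitely many powers of $1/\varepsilon$ below is at most $n^{1/10}$. Note that $\log N\le2/\varepsilon$.

By (1) and (7), there is a number $\lambda$ with
$$\varepsilon\sqrt n\le\lambda\le3\sqrt n,\qquad d(\lambda)\le\delta+C\varepsilon N. \tag{10}$$
Indeed, raising a minimiser to $\varepsilon\sqrt n$ costs at most $C\varepsilon^2N$, and lowering it to $3\sqrt n$ costs at most $Cnn_3$. Put
$$s=(1+\varepsilon)\lambda,\qquad\eta=\varepsilon^{165}.$$
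Theorem 1 is deduced from the following proposition in Appendix 7.1.

**Proposition 1.** *There are deterministic masks $\Omega_0\subset\Omega_1\subset\Omega$, with $\#\Omega\le\delta+C\varepsilon N$, that have these properties.*

1. $\mathbb E\operatorname{dist}^2\big(\varepsilon G+\mathcal C_E(s,\lambda),\,L_{\Omega_0}\big)\le C\eta N$.
2. *With probability at least $0.9$, every $h\perp L_{\Omega_1}$ satisfies*
$$|h|\le\varepsilon^{-5}|Q_Eh|,\qquad\|h\|_1\le C\varepsilon^{-6}\sqrt n\,\|Q_Eh\|_*.$$
3. $\mathbb E\operatorname{dist}^2\big(\mathcal C_E(s,(1+\varepsilon/2)\lambda),\,L_\Omega+\varepsilon^9\mathbb B_\infty\big)\le\sqrt n$.

The first part rests on a rounding lemma for random convex functions.

**Lemma 1.** *Let $x$ have concentration constant 2. Let $f_x:\mathbb R^N\to\mathbb R$ be $C^2$ functions, with $f_x(0)$ integrable. Suppose that, for some $\Lambda\ge2$ and $\kappa>0$,*
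$$\Lambda^{-1}I\preceq\nabla^2f_x\preceq\Lambda I,\qquad|\nabla f_x(h)-\nabla f_{x'}(h)|\le\Lambda|x-x'|,$$
$$\|\nabla^2f_x(h)-\nabla^2f_{x'}(h')\|\le\kappa(|x-x'|+|h-h'|).$$
*Then there is a deterministic set $\Omega$ such that*
$$\frac{\#\Omega}2+\mathbb E\max_{h_\Omega=0}\big(-f_x(h)\big)\le\mathbb E\max_h\Big(\langle g,h\rangle-\frac{|h|^2}2-f_x(h)\Big)+\Lambda^C\kappa N,$$
*where $C$ is absolute.*

### 4.1 Proof of Lemma 1

For disjoint sets $\Omega$ (kept) and $\mathcal I$ (undecided), define
$$\Phi(\Omega,\mathcal I)=\frac{\#\Omega}2-\mathbb E\min_{h_\Omega=0}\Big[f_x(h)+\sum_{i\in\mathcal I}\Big(\frac{h_i^2}2-g_ih_i\Big)\Big].$$
Start with every index undecided. It suffices to show that any $a\in\mathcal I$ can be either moved to $\Omega$ or discarded, with $\Phi$ increasing by at most $\Lambda^C\kappa$.

Let $z=(x,(g_i)_{i\in\mathcal I\setminus a})$. It has concentration constant at most 3. Let $F_z(h)$ be the bracket above with the term $i=a$ omitted, and put
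$$p_z(t)=\min\{F_z(h):h_\Omega=0,\ h_a=t\}.$$
By strong convexity, the minimiser is $\Lambda^C$-Lipschitz in $(z,t)$. At the minimiser we have $p_z'(t)=\partial_aF_z$ and $p_z''(t)=1/(H^{-1})_{aa}$, where $H$ is the Hessian of $F_z$ on the coordinates outside $\Omega$. It follows that:

- $\Lambda^{-1}\le p_z''\le\Lambda$;
- $b=p_z'(0)$ is $\Lambda^C$-Lipschitz in $z$;
- $p_z''(t)$ is $\Lambda^C\kappa$-Lipschitz in $(z,t)$.

Subtract the common term $\#\Omega/2-\mathbb Ep_z(0)$ from the three potentials. What remains is
$$v_{\rm keep}=\tfrac12,\qquad v_{\rm discard}=\mathbb E\max_t\big(p_z(0)-p_z(t)\big),$$
$$v_{\rm now}=\mathbb E\max_t\big(p_z(0)-p_z(t)+g_at-t^2/2\big).$$
Since $p_z''\le\Lambda$ and $g_a$ is independent of $z$, we have $v_{\rm now}\ge(1+\mathbb Eb^2)/(2(1+\Lambda))$. If $\mathbb Eb^2\ge\Lambda$, keeping $a$ therefore does not increase $\Phi$.

Otherwise, concentration gives $\mathbb Eb^4\le\Lambda^C$. Put $k=\mathbb Ep_z''(0)$. Then
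$$|p_z(t)-p_z(0)-bt-kt^2/2|\le|p_z''(0)-k|\,t^2+\Lambda^C\kappa|t|^3,$$
and $p_z''(0)$ has standard deviation at most $\Lambda^C\kappa$. All maximisers, for $p_z$ and for its quadratic approximation, satisfy $|t|\le\Lambda(|b|+|g_a|)$. Up to errors of at most $\Lambda^C\kappa$, we obtain
$$v_{\rm discard}=\frac{\mathbb Eb^2}{2k},\qquad v_{\rm now}=\frac{1+\mathbb Eb^2}{2(1+k)}=\frac{v_{\rm keep}+k\,v_{\rm discard}}{1+k}.$$
The last expression is an average, so one of the two choices has the required cost. ∎

### 4.2 Proof of Proposition 1(1)

We first smooth the nuclear norm. Let $\tau=\varepsilon\sqrt n$, let $\zeta$ be a standard normal variable, and put
$$\phi(t)=\mathbb E|t+\tau\zeta|-\mathbb E|\tau\zeta|,\qquad\mathcal N(X)=\sum_i\phi(\sigma_i(X)).$$
Then $\|X\|_*-\tau nn_3\le\mathcal N(X)\le\|X\|_*$. Also, $\mathcal N(X)$ is half the trace of $\phi$ applied to the Hermitian dilation of $X$, so $\mathcal N$ is convex.

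We have $\phi'(t)=\sqrt{2/\pi}\,\mathbb E[\sin(\zeta t/\tau)/\zeta]$. By Duhamel's formula, the first two derivatives of $Y\mapsto e^{i\omega Y}$ on Hermitian matrices are bounded by $|\omega|$ and $\omega^2$, with respect to the Frobenius norm. Hence $\nabla^2\mathcal N$ has norm at most $C/\tau$ and is $C/\tau^2$-Lipschitz.

Let $\Gamma=\lambda/\eta$ and $x=(\varepsilon\sqrt n\,E,G)$, and define
$$f_x(h)=\lambda\big(\mathcal N(\Gamma E+h)-\Gamma|E|^2\big)+\varepsilon\lambda\langle E,h\rangle+\varepsilon\langle G,h\rangle+\frac\eta2|h|^2.$$
The tensor $\Gamma E$ is $3/(\varepsilon\eta)$-Lipschitz in $x$. So Lemma 1 applies, in the coordinates of the basis, with
$$\Lambda=\frac C{\varepsilon^2\eta},\qquad\kappa=\frac C{\varepsilon^3\eta\sqrt n}.$$
Its error term is at most $\varepsilon N$. Let $\Omega_0$ be the resulting mask.

Let $\psi_x$ be the support function of $D_x=\varepsilon G+\mathcal C_E(s,\lambda)$. By (5),
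$$\psi_x(h)-C\varepsilon N\le f_x(h)\le\psi_x(h)+\tfrac32\eta|h|^2.$$
Lemma 1 and (2) now give
$$\#\Omega_0+\frac1{3\eta}\,\mathbb E\operatorname{dist}^2(D_x,L_{\Omega_0})\le\mathbb E\operatorname{dist}^2(g,D_x)+C\varepsilon N.$$
By the triangle inequality, (10) and $\delta\le N$,
$$\mathbb E\operatorname{dist}^2(g,D_x)\le\big(\sqrt{d(\lambda)}+\varepsilon\sqrt N+\varepsilon\lambda|E|\big)^2\le\delta+C\varepsilon N.$$
This proves part (1), together with $\#\Omega_0\le\delta+C\varepsilon N$. ∎

### 4.3 Proof of Proposition 1(2)

Let $\Pi$ be the projection onto $L_{\Omega_0}^\perp$. Choose $Y_\pm\in\mathcal C_E(s,\lambda)$ minimising $|\Pi(Y_\pm\pm\varepsilon G)|$. Part (1), applied to the average of $Y_+$ and $Y_-$, gives
$$\mathbb E\operatorname{dist}^2(\mathcal C_E(s,\lambda),L_{\Omega_0})\le C\eta N. \tag{11}$$
The difference $Z=(Y_--Y_+)/(2\varepsilon)$ lies in $T^\perp$ and satisfies
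$$|Z|^2\le CN/\varepsilon^2,\qquad\mathbb E|\Pi(G-Z)|^2\le C\eta N/\varepsilon^2.$$

On $L_{\Omega_0}^\perp$, define $R=\mu(\Pi Q_E\Pi+\mu I)^{-1}$ with $\mu=\varepsilon^8$. The ridge regression identity
$$\langle\Pi G,R\,\Pi G\rangle=\min_{Z\in T^\perp}\big(|\Pi(G-Z)|^2+\mu|Z|^2\big)$$
gives $\mathbb E\operatorname{tr}R\le C\varepsilon^6N$. Add to the mask the at most $C\varepsilon N$ indices with $\mathbb ER_{aa}>\varepsilon^5$. By (4), each $R_{aa}$ is $4/\mu$-Lipschitz in $E$. Concentration and a union bound show that, with probability at least $0.99$, all remaining indices have $R_{aa}\le2\varepsilon^5$. Fix such an $E$.

Now add each remaining index independently with probability $\varepsilon$. Let $V$ be the set of indices still outside the mask. The principal submatrix of $R$ on $V$ has the same norm as
$$\sum_{a\in V}(R^{1/2}W_a)\otimes(R^{1/2}W_a).$$
This is a sum of independent positive operators of norm at most $2\varepsilon^5$, and its mean is at most $(1-\varepsilon)I$. By the matrix Chernoff inequality [23], its norm exceeds $1-\varepsilon/2$ with probability at most $Ne^{-c/\varepsilon^3}\le0.01$. Outside this event, every $h\in L_V$ satisfies
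$$|Q_Eh|^2\ge\mu\langle h,(I-R)h\rangle\ge\tfrac12\varepsilon^9|h|^2\ge\varepsilon^{10}|h|^2.$$
This is the first inequality of part (2).

It also gives a linear map $J$ of norm at most $\varepsilon^{-5}$ with $h=JQ_Eh$ on $L_V$. Let $\mathcal S=\{h\in L_V:\|Q_Eh\|_*\le1\}$. Comparison of Gaussian covariances and (1) give
$$\mathbb E\sup_{h\in\mathcal S}\langle g,h\rangle\le\mathbb E\|J^*g\|\le C\varepsilon^{-5}\sqrt n.$$
Add a second random set, with independent indicators $\xi_a$ of mean $\varepsilon$. Symmetrisation, contraction and comparison of signs with Gaussians [24, Chapters 4 and 6] yield
$$\mathbb E\sup_{h\in\mathcal S}\sum_a(\varepsilon-\xi_a)|h_a|\le C\varepsilon^{-5}\sqrt n.$$
By Markov's inequality, with probability at least $0.99$ every $h\in\mathcal S$ vanishing on the new set has $\|h\|_1\le C\varepsilon^{-6}\sqrt n$.

Both random sets are independent of $E$, and their total size is at most $C\varepsilon N$ with probability at least $0.99$. By Fubini's theorem, we can fix them so that the size bound holds and part (2) has probability at least $0.9$. This defines $\Omega_1$. ∎

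### 4.4 Proof of Proposition 1(3)

We need two more lemmas. In the first, $I(S;E)$ denotes mutual information.

**Lemma 2.** *Let $S$ be a discrete random variable defined jointly with $E$. On an extended probability space there is a copy $E'$ of $E$, independent of $S$, such that*
$$\mathbb E|E-E'|\le K\sqrt{2I(S;E)/n}.$$

*Proof.* The theorem of Bobkov and Götze [21] states that a law $P$ with concentration constant $\sigma$ satisfies $W_1(P',P)\le\sigma\sqrt{2\,\mathrm{KL}(P'\|P)}$ for every law $P'$. Here $W_1$ is the Wasserstein distance. For each value of $S$, couple the conditional law of $E$ optimally with its unconditional law. Then average and apply Jensen's inequality. ∎

Define
$$\Delta(\Omega',t,\theta)^2=\mathbb E\operatorname{dist}^2\big(\mathcal C_E(s,t),\,L_{\Omega'}+\theta\mathbb B_\infty\big).$$

**Lemma 3.** *Let $\Omega'\supset\Omega_1$, $0\le t\le4\sqrt n$ and $\theta\ge0$. Suppose that $\Delta=\Delta(\Omega',t,\theta)$ satisfies $\Delta^2>\sqrt n$. Then there is a deterministic set $\Omega^+$ with $\#\Omega^+\le\varepsilon^{-164}\Delta^2$ and*
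$$\Delta\big(\Omega'\cup\Omega^+,\ t+\varepsilon^4\sqrt n,\ \theta+\varepsilon^{11}\big)^2\le\tfrac{199}{200}\Delta^2.$$

To prove part (3), start from $(\Omega_1,\lambda,0)$, where $\Delta^2\le C\eta N$ by (11). Apply Lemma 3 until $\Delta^2\le\sqrt n$. This takes at most $C\log N\le C/\varepsilon$ steps. Throughout these steps,
$$t\le\lambda+C\varepsilon^3\sqrt n\le(1+\varepsilon/2)\lambda,\qquad\theta\le C\varepsilon^{10}\le\varepsilon^9.$$
Since $\Delta^2$ decreases geometrically, at most $C\varepsilon^{-164}\eta N=C\varepsilon N$ indices are added in total. This gives $\Omega$. ∎

### 4.5 Proof of Lemma 3

Let $h=h(E)$ be the least-norm point of
$$\mathcal D_E=\mathcal C_E(s,t+\varepsilon^4\sqrt n)+L_{\Omega'}+(\theta+\varepsilon^{11})\mathbb B_\infty.$$
Then $h\perp L_{\Omega'}$ and $\mathbb E|h|^2\le\Delta^2$. If $\mathbb E|h|^2\le\Delta^2/2$, take $\Omega^+=\emptyset$. Assume otherwise.

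The sets $\mathcal D_E$ and $\mathcal D_{E'}$ are at Hausdorff distance at most $C\sqrt n|E-E'|$. By (3), $\operatorname{Var}|h|\le CK^2$, and hence
$$\Delta/2\le\mathbb E|h|\le\Delta. \tag{12}$$
We will find a small random set $S$ which carries a fixed fraction of $h$ but reveals little about $E$. By Lemma 2, it then also carries a fixed fraction of an independent copy of $h$.

**Step 1. The error is nearly sparse, and $Q_Eh$ is nearly of low rank.** Let $h_0$ be the least-norm point of $\mathcal C_E(s,t)+L_{\Omega'}+\theta\mathbb B_\infty$, and let $Z$ be the polar factor of $Q_Eh$. The point
$$h_0-\varepsilon^4\sqrt n\,Q_EZ-\varepsilon^{11}\sum_a\operatorname{sign}(h_a)W_a$$
belongs to $\mathcal D_E$, so its inner product with $h$ is non-negative. Since $|h|\le|h_0|$, we obtain
$$\varepsilon^4\sqrt n\,\mathbb E\|Q_Eh\|_*+\varepsilon^{11}\,\mathbb E\|h\|_1\le\Delta^2. \tag{13}$$

**Step 2. The error is close to a fixed linear image of a low-rank tensor.** Obtain $\hat h$ by rounding each coefficient of $h$ towards zero to a multiple of $\varepsilon^{32}$. If $|h|>2\Delta$, put $\hat h=0$ instead. By (13),
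$$\mathbb E|h-\hat h|^2\le\varepsilon^{32}\,\mathbb E\|h\|_1+4\operatorname{Var}|h|\le C\varepsilon^{21}\Delta^2.$$
We can encode $\hat h$ by a list of $\varepsilon^{-32}\|\hat h\|_1$ signed indices, followed by a stop symbol. Its entropy is therefore at most
$$(\varepsilon^{-43}\Delta^2+1)\log(2N+1)\le C\varepsilon^{-44}\Delta^2.$$
Lemma 2 gives a copy $E'$, independent of $\hat h$, with $\mathbb E|E-E'|\le C\varepsilon^{-23}\Delta/\sqrt n$.

Put $\bar Q=\mathbb EQ_E$ and
$$X_0=\mathbb E\big[Q_Eh+(Q_{E'}-Q_E)\hat h\ \big|\ \hat h\big].$$
Independence gives $\bar Q\hat h=\mathbb E[Q_{E'}\hat h\mid\hat h]$. Hence $\bar Q\hat h-X_0=\mathbb E[Q_E(\hat h-h)\mid\hat h]$. Using (4), (13) and $|\hat h|\le2\Delta$, we get
$$\mathbb E|\bar Qh-X_0|^2\le C\varepsilon^{21}\Delta^2,\qquad\mathbb E\|X_0\|_*\le C\varepsilon^{-23}\Delta^2/\sqrt n.$$

Obtain $X$ by deleting the singular values of $X_0$ below $\varepsilon^{44}\sqrt n$. Then $|X-X_0|^2\le\varepsilon^{44}\sqrt n\|X_0\|_*$. So $X$ is a function of $\hat h$ with
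$$\mathbb E|\bar Qh-X|^2\le C\varepsilon^{21}\Delta^2,\qquad\mathbb E\|X\|_*\le\frac{C\varepsilon^{-23}\Delta^2}{\sqrt n},\qquad\mathbb E\operatorname{rank}X\le\frac{C\varepsilon^{-67}\Delta^2}n. \tag{14}$$
Here $\operatorname{rank}X$ is the sum of the block ranks.

By Proposition 1(2), $\langle v,\bar Qv\rangle\ge0.9\,\varepsilon^{10}|v|^2$ for all $v\perp L_{\Omega_1}$. So there is a *deterministic* linear map $\bar J$, of norm at most $2\varepsilon^{-10}$, with $\bar J\bar Qv=v$ for all such $v$. The tensor $u=\bar JX$ satisfies
$$\mathbb E|h-u|^2\le C\varepsilon\Delta^2. \tag{15}$$

**Step 3. Very noisy factors still locate the large coefficients.** Use the reduced SVD of each block to write $X=AB^H$ with $|A|^2=|B|^2=\|X\|_*$. Let $G_1,G_2$ be fresh standard Gaussian matrices with the block shapes and conjugate symmetry of $A,B$. Put $\beta^2=\varepsilon^{-26}/\sqrt n$, and define
$$\tilde X=(A+\beta G_1)(B+\beta G_2)^H,\qquad S=\{a:|(\bar J\tilde X)_a|\ge\varepsilon^{12}\}.$$
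We prove three properties of $S$.

*It is small.* The four terms of $\tilde X$ are orthogonal in mean square. By (14),
$$\mathbb E|\tilde X|^2\le\mathbb E\big[|X|^2+2\beta^2n\|X\|_*+\beta^4n^2\operatorname{rank}X\big]\le C\varepsilon^{-119}\Delta^2.$$
Therefore
$$\mathbb E\,\#S\le C\varepsilon^{-163}\Delta^2. \tag{16}$$

*It reveals little about $E$.* The set $S$ is a function of the multi-rank of $X$ and the two noisy factors. Encode the multi-rank as a list of block indices, and compare the law of the noisy factors with pure noise. This gives
$$I(S;E)\le(\mathbb E\operatorname{rank}X+1)\log(n_3+1)+\frac{\mathbb E(|A|^2+|B|^2)}{2\beta^2}\le C\varepsilon^3\Delta^2. \tag{17}$$

*It carries a fixed fraction of $h$.* Let $S_0=\{a:|u_a|\ge\varepsilon^{12}\}$. For $a\notin S_0$, either $|h_a|<2\varepsilon^{12}$ or $|h_a|\le2|h_a-u_a|$. So (13) and (15) give $\mathbb E|h-h_{S_0}|^2\le C\varepsilon\Delta^2$.

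Given $E$, the four sign choices $(\pm G_1,\pm G_2)$ produce identically distributed copies of $\tilde X$ whose average is $X$. Hence $\mathbb P(a\in S\mid E)\ge1/4$ for each $a\in S_0$. Since $|h_S||h_{S_0}|\ge\sum_{a\in S\cap S_0}h_a^2$, we conclude from (12) that
$$\mathbb E|h_S|\ge\tfrac14\,\mathbb E|h_{S_0}|\ge\Delta/9. \tag{18}$$

**Step 4. The set can be chosen in advance.** By Lemma 2 and (17), there is a copy $E''$ of $E$, independent of $S$, with $\mathbb E|E-E''|\le C\varepsilon^{1/2}\Delta/\sqrt n$. By (3) and the Cauchy–Schwarz inequality,
$$\mathbb E|h(E)-h(E'')|\le\big(C\sqrt n\,\mathbb E|E-E''|\cdot2\Delta\big)^{1/2}\le C\varepsilon^{1/4}\Delta.$$
So (18) gives $\mathbb E|h(E'')_S|\ge\Delta/10$. Put $m_a=\mathbb Eh_a^2$. By independence,
$$\sum_a\mathbb P(a\in S)\,m_a=\mathbb E|h(E'')_S|^2\ge\Delta^2/100.$$

Let $\Omega^+=\{a:m_a\ge\varepsilon^{164}\}$. It has at most $\varepsilon^{-164}\Delta^2$ elements. By (16), the other indices contribute at most $C\varepsilon\Delta^2$ to the last sum. Hence $\sum_{a\in\Omega^+}m_a\ge\Delta^2/200$.

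Finally, $h-h_{\Omega^+}$ belongs to $\mathcal D_E+L_{\Omega^+}$, and its mean square is at most $\frac{199}{200}\Delta^2$. ∎

## 5 EXAMPLES

### 5.1 Uniformly random singular vectors

Assume $r_k<\min(n_1,n_2)$, and let $E=O_1E_0O_2^H$ for a fixed polar factor $E_0$. The blocks of $O_1,O_2$ are independent Haar matrices, subject to conjugate symmetry. They are special orthogonal in the real blocks and unitary in the others. This is the law of the polar factor of the test tensors in [1], which are truncated t-SVDs of Gaussian tensors.

A product of the groups $SO(m)$ and $U(m)$, with all sizes at least $m_0$, has concentration constant $C/\sqrt{m_0}$ [25, Chapter 5]. So this model is $C$-concentrated. Also, $E$ and $-E$ have the same law.

### 5.2 Coherent factor models

**Lemma 4.** *Let $A,B$ be tensors of sizes $n_1\times r\times n_3$ and $n_2\times r\times n_3$. Suppose that $(A,B)$ is a 1-Lipschitz function of a standard Gaussian vector. Let $\mathcal G$ be the event that all their blocks have smallest singular value at least $\sqrt n/K$, and assume $\mathbb P(\mathcal G)\ge1/2$. Then $M=AB^H$, conditioned on $\mathcal G$, is $CK$-concentrated.*

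The proof is in Appendix 7.3. When $CK\le1/\varepsilon$, Theorem 1 applies to $M$, with $\mathbb P(\mathcal G^c)$ added to the failure probability. Lipschitz generative networks are allowed. In the next two cases, standard bounds on Gaussian singular values give $\mathbb P(\mathcal G)\to1$.

*Decaying spectra.* Let $r$ be proportional to $n$. Take $A=\Sigma_1G_1$ and $B=\Sigma_2G_2$, with $G_1,G_2$ independent and standard Gaussian, and $\|\Sigma_i\|\le1$. It suffices that each block of each $\Sigma_i$ have at least $2r$ singular values above $\sqrt\varepsilon$. The other singular values and all singular vectors are arbitrary.

*A population around a reference scan.* Take $A=\sqrt nA_0+G_1/5$ and $B=\sqrt nB_0+G_2/5$, where $A_0,B_0$ are arbitrary factors with ortho-normal columns. Here $(G_1,G_2)$ is any centred Gaussian pair with covariance at most the identity.

The second case shows why the mask must be designed. Let the first column of every block of $A_0$ be $e_1$, and put no noise in that column. Then every tensor supported on the first horizontal slice lies in $T$. If a mask in the standard basis misses one entry of that slice, then (9) fails, and another tensor of tubal rank at most $r$ has the same samples. Uniform sampling at any fixed rate below one misses such an entry with probability tending to one. The mask of Theorem 1 succeeds at rate $\delta/N+o(1)$.

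## 6 CONCLUSION

For concentrated distributions, a prescribed basis costs nothing in sampling rate, provided that the mask is designed. The contributions are these:

1. In every ortho-normal basis, one mask fixed in advance gives exact recovery at the Gaussian rate, without coherence conditions.
2. In some bases no mask does better, so the rate is optimal.
3. The proof gives a rounding lemma for random convex programs and a way to make approximate certificates exact without seeing the tensor.

The error term is additive, so the count is sharp to leading order only when the average rank is much larger than $n^{1-\gamma}$. The exponent $\gamma$ is small and has not been optimised. Coefficients are real and are sampled individually. We make no claim about the time needed to compute the mask.

## 7 APPENDICES

### 7.1 Main proof

Take $\Omega$ from Proposition 1. We may assume $L_\Omega^\perp\ne\{0\}$. By part (3) and Markov's inequality, with probability at least $3/4$ some $Y\in\mathcal C_E(s,(1+\varepsilon/2)\lambda)$ is within $2n^{1/4}$ of $L_\Omega+\varepsilon^9\mathbb B_\infty$. With probability at least $1/2$, part (2) holds as well. Then every $h\perp L_\Omega$ satisfies
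$$
\begin{aligned}
s\,\varphi_E(h)&\ge\langle Y,h\rangle+\tfrac12\varepsilon\lambda\|Q_Eh\|_*\\
&\ge-\varepsilon^9\|h\|_1-2n^{1/4}|h|+\tfrac12\varepsilon^2\sqrt n\,\|Q_Eh\|_*\\
&\ge\tfrac14\varepsilon^2\sqrt n\,\|Q_Eh\|_*\ \ge\ \tfrac14\varepsilon^7\sqrt n\,|h|.
\end{aligned}
$$
Since $s\le4\sqrt n$, the quantity
$$m(E)=\min\{\varphi_E(h):h\perp L_\Omega,\ |h|=1\}$$
is at least $\varepsilon^7/16$ with probability at least $1/2$. By (4), it is 5-Lipschitz in $E$. Concentration gives
$$\mathbb P\big(m(E)<\varepsilon^8\big)\le e^{-c\varepsilon^{16}n}\le e^{-\sqrt n}.$$
Taking $h=X-M$ proves (9). ∎

### 7.2 Proof of Theorem 2

Write $\mathcal C_E=\mathcal C_E(\sqrt n,\sqrt n)$ and $\Psi(L)=\mathbb E\operatorname{dist}^2(\mathcal C_E,L)$. The tensor $M$ minimises (6) if and only if $\mathcal C_E$ meets $L_\Omega$. We rotate a fixed basis by a Haar element $O\in SO(N)$, and show that $\Psi(OL_\Omega)$ is large for all small masks at once.

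**The mean.** Let $\dim L=m\le\delta-\varepsilon N$. Represent $OL$ as the kernel of an $(N-m)\times N$ standard Gaussian matrix $\mathbf A$. Let $\mathcal S$ be the set of unit vectors in $\operatorname{cone}\mathcal C_E$. Gordon's inequality [26] and (8) give
$$\mathbb E\min_{Y\in\mathcal S}|\mathbf AY|\ge\sqrt{N-m-1}-\mathbb E\max_{Y\in\mathcal S}\langle g,Y\rangle\ge\sqrt{N-m-1}-\sqrt{N-\delta_0}\ge c\varepsilon\sqrt N.$$
We have $|\mathbf AY|\le\|\mathbf A\|\operatorname{dist}(Y,\ker\mathbf A)$. The norm $\|\mathbf A\|$ is independent of the kernel and has mean at most $2\sqrt N$.

Moreover, $\varepsilon N\le\delta\le d(3\sqrt n)\le11n|E|^2+Cnn_3$. So every $Y\in\mathcal C_E$ has $|Y|^2\ge n|E|^2\ge c\varepsilon N$. Together these bounds give
$$\mathbb E_O\Psi(OL)\ge c\varepsilon^3N. \tag{19}$$

**The Lipschitz constant.** Fix any subspace $L$, and let $\Pi$ project onto $L^\perp$. Let $h(E)=\Pi Y$, with $Y\in\mathcal C_E$, be the least-norm point of $\mathcal C_E+L$. Then $|Y|\le C\sqrt N$. Also $\mathbb Eh=0$, because $h(-E)=-h(E)$. By (3),
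$$|h(E)-h(E')|\le CN^{1/4}\big(1+\sqrt n|E-E'|\big).$$
For a unit vector $v$, the function $\langle v,h(E)\rangle$ is therefore within $CN^{1/4}$ of the Lipschitz function
$$\inf_{E'}\big(\langle v,h(E')\rangle+CN^{1/4}\sqrt n|E-E'|\big).$$
Concentration gives $\mathbb E\langle v,h\rangle^2\le C\sqrt N$, and hence $\mathbb E|(O-I)h|^2\le C\sqrt N|O-I|^2$. It follows that
$$\Psi(OL)\le\mathbb E|h+\Pi(O^T-I)Y|^2\le\Psi(L)+CN^{3/4}|O-I|+CN|O-I|^2.$$
This holds for every $L$. So $O\mapsto\Psi(OL)$ is $CN^{3/4}$-Lipschitz in the geodesic distance of $SO(N)$.

**The union bound.** Haar measure has concentration constant $C/\sqrt N$ in this distance [25]. Thus $\Psi(OL_\Omega)$ falls below half the bound (19) with probability at most $\exp(-c\varepsilon^6N^{3/2})<2^{-N}$. Some rotation therefore has $\Psi(OL_\Omega)\ge c\varepsilon^3N$ for every mask with $\#\Omega\le\delta-\varepsilon N$.

For each such mask, $\operatorname{dist}(\mathcal C_E,OL_\Omega)$ is $C\sqrt n$-Lipschitz in $E$. By Section 5.1, it vanishes with probability at most $e^{-c\varepsilon^3N}$. ∎

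### 7.3 Proof of Lemma 4

We show that the polar factor is $CK/\sqrt n$-Lipschitz in $(A,B)$ on $\mathcal G$, following Li's perturbation argument [27]. By symmetry, it suffices to change $A$ to $A'$ with $B$ fixed.

Restrict $M=AB^H$ and $M'=A'B^H$ to their common row space. There $M=EP$ and $M'=E'P'$, where $E,E'$ are isometries and $P,P'$ are positive definite. Put $D=(A'-A)A^+$ and $D'=(A'-A)A'^+$, where $+$ denotes the pseudoinverse. Both have Frobenius norm at most $\rho=K|A-A'|/\sqrt n$, and
$$E'P'-EP=DEP=D'E'P'. \tag{20}$$
Let $F=I-E'^HE$. Multiply (20) on the left by $E'^H$, and subtract the adjoint of its product with $E^H$. This gives
$$P'F+FP=(E'^HDE)P-P'(E'^HD'^HE).$$
Comparing entries in eigenbases of $P'$ and $P$ gives $|F|\le2\rho$. Multiplying (20) by $I-E'E'^H$ gives $|(I-E'E'^H)E|\le\rho$. Since $E-E'=(I-E'E'^H)E-E'F$, we have $|E-E'|\le3\rho$.

So, for any 1-Lipschitz $f$, the variable $f(E)$ agrees on $\mathcal G$ with a $CK/\sqrt n$-Lipschitz function of the Gaussian vector. Conditioning on an event of probability at least $1/2$ at most doubles tail probabilities. It therefore changes the concentration constant by at most an absolute factor. ∎
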